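# $O(\sqrt T)$ Static Regret and $\Theta((\log T)^{k-3})$ Constraint Violation for Projected Gradient Descent on Nested Polytopes with $k$ Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization (COCO), the constraints seen so far define nested convex sets, and gradient descent projected onto these sets has $O(\sqrt T)$ static regret. Its cumulative constraint violation (CCV) is known to be $O(1)$ for balls and axis-parallel boxes, and polynomial in $T$ in the worst case. This paper considers polytopes that rotate and deform freely but never have more than $k$ vertices. For every fixed $k\ge3$ and every dimension $d\ge2$, the worst-case CCV is shown to be $\Theta((\log T)^{k-3})$, with constants independent of $d$. If a ball of fixed radius remains feasible, the exponent drops to exactly $k-d-1$, whether $k$ counts vertices or facets. Both results follow from sharp bounds on the sum of Hausdorff distances along a sequence of nested polytopes.

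## 1 Introduction

In round $t$ of COCO, a learner picks $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$. It then sees a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. Let $S_0=\mathcal X$ and $S_t=\{x\in S_{t-1}:g_t(x)\le0\}$. The learner wants to keep both of the following small:
$$\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),\qquad \mathrm{CCV}_{[1:T]}=\sum_{t=1}^T\max(g_t(x_t),0).$$
We study how the CCV depends on the shape of the nested sets $S_t$.

### 1.1 Prior Work

**(A) Arbitrary convex sets.** Sinha and Vaze [1] obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. Vaze and Sinha [2] proposed online gradient descent (OGD) with projection onto $S_t$, which also has $O(\sqrt T)$ regret. For projected OGD, Balasundaram, Mahendran and Vaze [3] proved a CCV of $O(T^{1/3})$ when $d=2$, and Sarkar and Sinha [4] proved $O(\sqrt T)$ in any fixed dimension. Sarkar and Chakrabartty [5] reached the latter rate with a different algorithm and polynomial dependence on $d$. In the worst case, projected OGD has CCV $\Omega(T^{(d-1)/(2d)})$ [6].

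**(B) Special shapes.** The closest work is [2]. It shows that the CCV of projected OGD is independent of $T$ for certain "nice" sets $S_t$, including balls and axis-parallel boxes. For other sets, it uses mean width to give a bound in terms of an instance-dependent cone angle.

### 1.2 Length of Nested Convex Sets

A learner that plays in $S_{t-1}$ is no farther from $S_t$ than the Hausdorff distance between the two sets. Sums of these distances also appear in the study of Łojasiewicz inequalities. Bolte, Daniilidis, Ley and Mazet [7] constructed nested planar convex bodies for which the sum is infinite. In contrast, bounded trajectories swept by a single semialgebraic moving set have finite length [8]. That result restricts how the set moves in time, which an adversary in COCO need not respect.

In nested convex body chasing [9], the player chooses which point of each set to follow, and so can keep its movement bounded. With projected OGD, the costs can drive the learner to the worst point.

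### 1.3 Limitations of Prior Work

The nice sets of [2] have two properties: they have a short description, and they cannot change orientation. It is unclear which property makes the CCV small. The hard instance of [6] does not decide this, because its sets have polynomially many flat faces. The instance-dependent bound of [2] degrades as the cuts become shallow. Even for quadrilaterals in the plane, the best bound we know in the literature at $O(\sqrt T)$ regret is the general $O(T^{1/3})$.

### 1.4 Main Question

*How large can the CCV be if each $S_t$ is a polytope with few vertices or facets, and is otherwise arbitrary?*

The number of distinct constraints may still be $T$. Only the complexity of their current intersection is limited.

### 1.5 Our Contributions

- We prove that the largest sum of Hausdorff distances along $T$ nested polytopes with at most $k$ vertices and bounded diameter is $\Theta_k((\log T)^{k-3})$. The upper bound is independent of $d$, and the lower bound holds in the plane.
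- The worst-case CCV of projected OGD has the same order. Thus arbitrary triangles are nice, quadrilaterals are not, and each further vertex costs exactly one logarithm. The upper bound holds for every algorithm that plays $x_t\in S_{t-1}$.
- If $S_T$ contains a ball of fixed radius, the exact exponent is $k-d-1$, for $k$ vertices and also for $k$ facets.
- For simplices in $\mathbb R^d$ the exact exponent is $d-2$. A short description alone does not suffice: sets bounded by two circular arcs and two segments can force polynomial CCV.

| Reference | Sets $S_t$ | CCV of projected OGD |
|---|---|---|
| [4], [6] | convex | $O(\sqrt T)$, $\Omega(T^{(d-1)/(2d)})$ |
| [3] | convex, $d=2$ | $O(T^{1/3})$ |
| [2] | balls, axis-parallel boxes | $O(1)$ |
| **This paper** | at most $k$ vertices | $\Theta((\log T)^{k-3})$ |
| **This paper** | at most $k$ facets, or at most $k$ vertices, with a fixed feasible ball | $\Theta((\log T)^{k-d-1})$ |
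| **This paper** | simplices | $\Theta((\log T)^{d-2})$ |

*Table 1: Worst-case dependence on $T$ for $d\ge2$. The regret is $O(\sqrt T)$ in every row.*

## 2 COCO Problem

We use the assumptions of [1, 2].

**Assumption 1 (Convexity).** The set $\mathcal X$ is compact and convex with diameter $D$, and all $f_t,g_t$ are convex.

**Assumption 2 (Lipschitzness).** All $f_t,g_t$ are $G$-Lipschitz.

**Assumption 3 (Feasibility).** $S_T\ne\varnothing$.

Write $\mathbb B$ for the Euclidean unit ball and $h_K(u)=\max_{x\in K}\langle u,x\rangle$. For compact convex sets $K\supseteq K'$, the Hausdorff distance is
$$d_H(K,K')=\max_{x\in K}\mathrm{dist}(x,K')=\max_{\|u\|=1}\big(h_K(u)-h_{K'}(u)\big).$$

**Definition 4.** A *chain* with $n$ steps is a sequence $K_0\supseteq\dots\supseteq K_n$ of non-empty compact convex sets. Its *length* is $L=\sum_{j=1}^n\delta_j$, where $\delta_j=d_H(K_{j-1},K_j)$. Its *diameter* is that of $K_0$. A *subchain* is a subsequence. A *$k$-vertex polytope* is the convex hull of at most $k$ points, and need not be full-dimensional.

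If $x_t\in S_{t-1}$ for all $t$, then Assumption 2 gives
$$\mathrm{CCV}_{[1:T]}\le G\sum_{t=1}^T\mathrm{dist}(x_t,S_t)\le G\big(D+L(S_1,\dots,S_T)\big).\tag{1}$$

## 3 Algorithm from [2]

**Algorithm 1** ([2, Algorithm 2]). Start at any $x_1\in\mathcal X$. With $\eta_t=D/(G\sqrt t)$ and $\mathcal P_S$ the Euclidean projection onto $S$, set
$$y_t=\mathcal P_{S_{t-1}}\big(x_t-\eta_t\nabla f_t(x_t)\big),\qquad x_{t+1}=\mathcal P_{S_t}(y_t).$$

**Lemma 5** ([2, Lemma 7]). *Under Assumptions 1–3, Algorithm 1 has regret $O(GD\sqrt T)$.*

Inequality (1) has a converse for chains with about $\sqrt T$ steps. The proof steers the learner with linear costs, as in [6].

**Lemma 6.** *Let $K_0\supseteq\dots\supseteq K_n$ have length $L$, and let $n(\lceil\sqrt T\rceil+1)\le T$. There is an instance with $\mathcal X=K_0$ and every $S_t$ in the chain, on which Algorithm 1 has $\mathrm{CCV}_{[1:T]}\ge GL$.*

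**Proof.** For $j=1,\dots,n$ in turn, choose $p_j\in K_{j-1}$ with $\mathrm{dist}(p_j,K_j)=\delta_j$. Present $g_t=G\,\mathrm{dist}(\cdot,K_{j-1})$ for $\lceil\sqrt T\rceil$ rounds. In each of them, a $G$-Lipschitz linear cost can move the learner toward $p_j$ by any distance up to $D/\sqrt T$. The learner can therefore be brought exactly to $p_j$.

Next present $f_t=0$ and $g_t=G\,\mathrm{dist}(\cdot,K_j)$, which causes violation $G\delta_j$. After $j=n$, repeat the last functions until time $T$. $\square$

Long chains can be built with very few vertices. To shave a layer of thickness $\epsilon$ from one side of a triangle, cut off a corner at scale $\epsilon$, and then repeatedly double the length of the cut along that side. This needs one extra vertex. Each of the roughly $\log(1/\epsilon)$ doublings has Hausdorff length of order $\epsilon$. With another vertex, every doubling can itself be split into thin layers.

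**Lemma 7.** *For all integers $k\ge3$ and $m\ge1$, there is a chain of $k$-vertex polygons in $\mathbb R^2$ with diameter $D$, at most $4^{m(k-3)}$ steps, and length at least $\frac D5(m/2)^{k-3}$. Its first and last members are non-degenerate triangles that do not depend on $k$ or $m$.*

The proof is in Section 8.

## 4 Bounding the Length of a Chain of Polytopes

We pass to coarser and coarser subchains, each behaving as if it had one vertex fewer, and pay one logarithm each time. This plan is inspired by the coin problem for bounded-width branching programs [10, 11], where each additional state is worth one logarithm. We use no results from that setting.

**Definition 8.** Let $0\le\mu\le1/2$. A pair $K\supseteq K'$ is *$(r,\mu)$-separated* if there is an $r$-vertex polytope $R$ with
$$R\subseteq K,\qquad K'\subseteq(1-\mu)R+\mu K.$$
A chain is $(r,\mu)$-separated if each consecutive pair is.

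The condition weakens as $\mu$ grows. A chain of $k$-vertex polytopes is $(k,0)$-separated, by taking $R=K'$. The main lemma, proved in Section 9, bounds the length that can accumulate before one vertex becomes dispensable.

**Lemma 9.** *Let $2\le r\le k$, $0<\nu\le1/2$ and $\mu=\frac1{24}\left(\frac{\nu}{4k}\right)^4$. Let $K_0\supseteq\dots\supseteq K_n$ be an $(r,\mu)$-separated chain of $k$-vertex polytopes with diameter at most $D$. If the pair $(K_0,K_n)$ is not $(r-1,\nu)$-separated, then for every $0<\epsilon\le1/k$,*
$$L\le C(k,\nu)\log(2/\epsilon)\,\big(d_H(K_0,K_n)+k\epsilon D\big).$$

The bound involves the distance between the two ends of the chain. This allows it to be iterated.

**Lemma 10.** *Let $1\le r\le k$, $0<\nu\le1/2$ and $n\ge2$. Every chain of $k$-vertex polytopes with at most $n$ steps, diameter at most $D$ and length $L$ has an $(r,\nu)$-separated subchain whose length $L'$ satisfies*
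$$L\le C'(k,\nu)(\log n)^{k-r}(L'+D).$$

**Proof.** We use downward induction on $r$, for all $\nu$ at once. For $r=k$, take the whole chain. To pass from $r$ to $r-1$, first apply the induction hypothesis with the parameter $\mu$ of Lemma 9. It then suffices to show that an $(r,\mu)$-separated chain has an $(r-1,\nu)$-separated subchain with $L=O_{k,\nu}(\log n)(L'+D)$.

Put $t_0=0$. As long as possible, let $t_{p+1}$ be the first index after $t_p$ such that $(K_{t_p},K_{t_{p+1}})$ is $(r-1,\nu)$-separated. These indices define the subchain.

The block from $t_p$ to $t_{p+1}-1$ either has no steps or satisfies the hypotheses of Lemma 9. The distance between its ends is at most $d_H(K_{t_p},K_{t_{p+1}})$, and so is the length of the next step. The block after the last $t_p$ also has no steps or satisfies Lemma 9, and its ends are within distance $D$. Take $\epsilon=1/(kn)$ and sum over the at most $n+1$ blocks. $\square$

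The last three vertices cost no logarithm. The proof, in Section 11, has to handle triangles that become arbitrarily thin.

**Lemma 11.** *For every $k\ge3$ there is $\mu_k\in(0,1/2]$ such that every $(3,\mu_k)$-separated chain of $k$-vertex polytopes with diameter at most $D$ has length $O_k(D)$.*

**Theorem 12.** *Let $k\ge3$ and $d\ge2$. The supremum of the lengths of chains of $k$-vertex polytopes in $\mathbb R^d$, with $n\ge2$ steps and diameter at most $D$, is*
$$\Theta_k\big(D(\log n)^{k-3}\big).$$

**Proof.** For the upper bound, use Lemma 10 with $r=3$ and $\nu=\mu_k$, followed by Lemma 11. For the lower bound with $k\ge4$ and large $n$, use Lemma 7 with $m=\lfloor\log_4n/(k-3)\rfloor$, repeating the last set as needed. For $k=3$ or bounded $n$, one step of length $\Omega(D)$ suffices. $\square$

Theorem 12, inequality (1) and Lemmas 5 and 6 together give the **main result** for COCO.

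**Theorem 13.** *Fix $k\ge3$. If every $S_t$, $t\ge1$, is a $k$-vertex polytope, then in every dimension Algorithm 1 has*
$$\mathrm{Regret}_{[1:T]}=O(GD\sqrt T),\qquad \mathrm{CCV}_{[1:T]}=O_k\big(GD(\log T)^{k-3}\big).$$
*For every large $T$, some such instance in $\mathbb R^2$ gives $\mathrm{CCV}_{[1:T]}=\Omega_k(GD(\log T)^{k-3})$.*

**Remark 1.** The algorithm does not need to know $k$. A polytope with at most $k$ facets has at most $2^k$ vertices, so boundedly many facets also give polylogarithmic CCV. On the other hand, $O(\log T)$ vertices can force polynomial CCV. Lemma 7 with $m=4$ and $k-3=\lfloor\log_{256}n\rfloor$ gives length $\Omega(Dn^{1/8})$, and Lemma 6 then gives CCV $\Omega(GDT^{1/16})$.

## 5 Special Case of a Feasible Ball

If the sets cannot collapse, the reduction in Lemma 10 can stop at $d+1$ vertices. Polarity then lets us count facets in place of vertices.

**Theorem 14.** *Let $d\ge2$ and $k\ge d+1$, and suppose $S_T$ contains a ball of radius $\rho$. Suppose that $S_1,\dots,S_T$ are polytopes that all have at most $k$ vertices, or all have at most $k$ facets. Then every algorithm with $x_t\in S_{t-1}$ has*
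$$\mathrm{CCV}_{[1:T]}=O_k\big(GD\log(D/\rho)(\log T)^{k-d-1}\big).$$
*For every large $T$, there is an instance with $D/\rho=O_d(1)$, whose sets have at most $k$ vertices and at most $k$ facets, on which Algorithm 1 has CCV $\Omega_k(GD(\log T)^{k-d-1})$.*

The proof is in Section 12.

## 6 Simplices and Curved Sets

**Theorem 15.** *For $d\ge2$, the worst-case CCV of Algorithm 1 when all $S_t$ are full-dimensional simplices in $\mathbb R^d$ is $\Theta_d(GD(\log T)^{d-2})$.*

**Proof.** Put $k=d+1$. The upper bound follows from Theorem 13.

For the lower bound, take the polygons $P_j$ of Lemma 7, with diameter one and containing the origin. Write $P_j$ as the convex hull of the rows of a $k\times2$ matrix $V_j$. Nestedness gives $V_j=M_jV_{j-1}$ with $M_j$ row-stochastic. The convex hulls of the rows of $M_j\cdots M_1$ form a chain starting at the $d$-dimensional probability simplex. The $\sqrt k$-Lipschitz map $x\mapsto xV_0$ sends these sets onto the $P_j$, so their length is at least $k^{-1/2}$ times that of the polygons.

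Replace each $M_j$ by $(1-\epsilon)M_j+\epsilon I$. For small $\epsilon>0$, these matrices are invertible and the length changes arbitrarily little. The sets are now full-dimensional simplices. Rescale and apply Lemma 6. $\square$

**Remark 2 (Ellipsoids).** Let $K_j=c_j+A_j\mathbb B$ be nested, with $A_j\succeq0$. The non-negative function $F=h_{K_{j-1}}-h_{K_j}$ satisfies $F(u)+F(-u)=2(\|A_{j-1}u\|-\|A_ju\|)$. Hence $A_{j-1}^2\succeq A_j^2$, and so $A_{j-1}\succeq A_j$ by operator monotonicity of the square root. It follows that $\delta_j\le2\,\mathrm{tr}(A_{j-1}-A_j)$ and $L\le dD$. Arbitrary ellipsoids are therefore nice.

**Remark 3 (Two arcs and two segments).** The following variant of the concentric constructions in [6, 7] has bounded description size. Let $q\ge3$, $\alpha=\pi/q$ and $r=r'\cos\alpha$. Pass from the disc $r'\mathbb B$ to $r\mathbb B$ through the sets
$$\mathrm{conv}\big(r\mathbb B\cup\{r'(\cos\theta,\sin\theta):0\le\theta\le2i\alpha\}\big),\qquad i=q-1,\dots,0.$$
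Each is bounded by at most two arcs and two segments. From $i$ to $i-1$, the support function at angle $2i\alpha$ falls from $r'$ to $r$. Repeating this $q^2$ times from the unit disc gives length $\Omega(q)$ in $O(q^3)$ steps. Lemma 6 yields CCV $\Omega(T^{1/6})$.

## 7 Conclusions

For polytopes, the number of vertices determines the worst-case CCV of projected OGD, at one logarithm for each vertex after the third. Our CCV lower bounds concern this algorithm, and do not rule out smaller CCV for others.

Two geometric questions remain. Our constants grow very quickly with $k$, and their correct order is unknown. Also, for $k$ facets in dimension $d\ge3$ without a feasible ball, we have shown that the length is polylogarithmic, but have not determined the exponent in general.

## References

[1] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.

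[2] R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. arXiv:2502.05019, 2025.

[3] H. Balasundaram, K. K. Mahendran and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.

[4] D. Sarkar and A. Sinha. Improved guarantees for constrained online convex optimization via self-contraction. Preprint, 2026.

[5] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

[6] H. Balasundaram, K. K. Mahendran and R. Vaze. Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808, 2026.

[7] J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities and applications. arXiv:0802.0826, 2008.

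[8] A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581, 2014.

[9] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

[10] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.

[11] J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.

[12] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. Geometriae Dedicata 38, 1991.

## 8 Proof of Lemma 7

Call $(Z;a,o,b)$ an *ear of height* $H>0$ if $Z\subset\mathbb R^2$ is finite and the points $a,o,b$ satisfy the following.

1. The first coordinates of $a$ and $b$ differ, that of $o$ is their mean, and $o$ lies at vertical distance $H$ above the line $ab$.
2. The lines $ao$ and $ob$ have slopes in $[-1,1]$.
3. $Z$ lies on or below each of the lines $ab,ao,ob$, and $b\in[o,z]$ for some $z\in Z$.

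**Claim.** For every ear and every $j\ge0$, there is a chain of $(|Z|+2+j)$-vertex polygons from $\mathrm{conv}(Z\cup\{a,o\})$ to $\mathrm{conv}(Z\cup\{a,b\})$, with at most $4^{mj}$ steps and length at least $(m/2)^jH/\sqrt2$.

For $j=0$, use a single step. The sets are nested because $b\in[o,z]$. The smaller set lies on or below the line $ab$, whose slope is in $[-1,1]$. Its distance from $o$ is therefore at least $H/\sqrt2$.

Let $j\ge1$. To describe the construction, choose affine coordinates that preserve vertical differences and in which $a=(0,0)$, $o=(1/2,H)$ and $b=(1,0)$. Put $N=2^m$ and $o_i=o+\frac iN(b-o)$ for $0\le i\le N$. For $0\le i<N$ and $0\le l\le m$, let $v_{i,l}\in[a,o_i]$ be the point whose first coordinate is $2^l/(2N)$ less than that of $o_{i+1}$. In particular, $v_{i,0}=o_i$. We check that
$$(Z\cup\{a\};\ o_{i+1},\ v_{i,l},\ v_{i,l+1}),\qquad 0\le i<N,\quad 0\le l<m,\tag{2}$$
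is an ear of height at least $H/(2N)$.

The condition on first coordinates holds by construction. The line $ao_i$ has positive slope, so it passes at least $H/N$ above $o_{i+1}$. The height of (2) is half of this gap.

Each of the three lines of (2) is either $ao_i$ or joins $o_{i+1}$ to a point of $[a,o_i]$. Such a line has slope between those of $ao$ and $ob$, which gives condition 2 in the original coordinates. It also passes on or above both $a$ and $b$. Condition 3 for the original ear gives $Z\subseteq[a,b]+\mathrm{cone}(a-o,b-o)$, so the line passes on or above $Z$ as well. Finally, $v_{i,l+1}\in[v_{i,l},a]$. This verifies condition 3.

Fix $i$, and concatenate the chains given by the induction hypothesis for $l=0,\dots,m-1$. Since $o_{i+1}\in[o_i,z]$, the resulting chain starts at $\mathrm{conv}(Z\cup\{a,o_i\})$. It ends at $\mathrm{conv}(Z\cup\{a,o_{i+1},v_{i,m}\})$. One more step drops $v_{i,m}$ and reaches the starting set for $i+1$.

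Now concatenate over $i$. Every polygon has at most $(|Z|+1)+2+(j-1)$ vertices. The number of steps is at most $2^m(m4^{m(j-1)}+1)\le4^{mj}$. The $Nm$ ears have total height at least $mH/2$, which gives the claimed length.

Apply the claim with $j=k-3$, $a=(0,0)$, $o=(\frac12,\frac12)$, $b=(1,0)$ and $Z=\{(\frac32,-\frac12)\}$. The height is $1/2$ and the diameter is $\sqrt{10}/2$. Rescaling proves the lemma. $\square$

## 9 Proof of Lemma 9

Set
$$\sigma=\frac{\nu}{4k},\qquad\gamma=\sigma^2,\qquad\beta=\frac{\gamma^2}{12},\qquad\text{so that}\quad\mu=\frac\beta2.$$
Inequalities and positive parts of vectors are taken coordinatewise. Distances in $\mathbb R^k$ are measured in $\|\cdot\|_\infty$ throughout this section.

We lift the chain to a simplex and show that the coordinates of the separating vertices are almost monotone. Their logarithms then have total variation $O(\log(2/\epsilon))$, and this controls the length.

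**Step 1: Lifting.** Let $\Delta\subset\mathbb R^k$ be the probability simplex, and let $\pi$ be a linear map with $\pi(\Delta)=K_0$. Put $Q_0=\Delta$. Given $Q_{j-1}$ with $\pi(Q_{j-1})=K_{j-1}$, lift the vertices of a polytope separating $(K_{j-1},K_j)$ to points $y_{j,1},\dots,y_{j,r}\in Q_{j-1}$, with repetitions if necessary. Let $R_j$ be their convex hull, and put
$$Q_j=\big((1-\mu)R_j+\mu Q_{j-1}\big)\cap\pi^{-1}(K_j).$$
The $Q_j$ form a chain with $\pi(Q_j)=K_j$. The pair $(\Delta,Q_n)$ is not $(r-1,\nu)$-separated, since $\pi$ preserves separation.

**Step 2: No vertex is nearly redundant.** We claim that, for all $j$ and $i$,
$$\mathrm{dist}\big(y_{j,i},\mathrm{conv}\{y_{j,l}:l\ne i\}\big)>\gamma.\tag{3}$$
Suppose not. Then every $x\in R_j$ is within $\gamma$ of some convex combination $\sum_{l\ne i}\lambda_ly_{j,l}$. This implies
$$x\ge\sum_{l\ne i}(\lambda_l-\sigma)^+(y_{j,l}-\sigma\mathbf 1)^+.\tag{4}$$
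Indeed, (4) is trivial in a coordinate where the right side vanishes. In any other coordinate, some term has both factors positive. Truncation has lowered that term by at least $\sigma^2=\gamma$, and has raised no other term.

The coordinates of the right side of (4) sum to at least $(1-k\sigma)^2\ge1-\nu/2$. Let $R'\subseteq\Delta$ be the convex hull of the $r-1$ vectors $(y_{j,l}-\sigma\mathbf 1)^+$, $l\ne i$, each normalized to have sum one. Then $R_j\subseteq(1-\frac\nu2)R'+\frac\nu2\Delta$. Hence
$$Q_n\subseteq(1-\mu)R_j+\mu\Delta\subseteq(1-\nu)R'+\nu\Delta,$$
which contradicts Step 1.

**Step 3: Phases and labels.** Mark the index $0$. After a marked index $s$, mark the first $j>s$ for which the Hausdorff distance between $Q_s$ and $Q_j$ exceeds $\beta/2$.

Fix a finite $\beta/4$-net of $\Delta$. The set of net points within $\beta/4$ of $Q_j$ shrinks strictly from each mark to the next. So there are $O_{k,\nu}(1)$ marks. A *phase* is a maximal interval of unmarked indices.

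If $j,j'$ lie in the phase following the mark $s$, then $R_j\subseteq Q_s$. Every point of $Q_s$ is within $\beta/2$ of $Q_{j'}$, and every point of $Q_{j'}$ is within $\mu$ of $R_{j'}$. By symmetry, $R_j$ and $R_{j'}$ are within Hausdorff distance $\beta$.

Fix a phase $[a,b]$. By (3), there are vectors $u_i$ with $\|u_i\|_1=1$ and $\langle u_i,y_{a,i}-y_{a,l}\rangle\ge\gamma$ for all $l\ne i$. For $j\in[a,b]$, let $y$ be a vertex of $R_j$ that maximizes $\langle u_i,\cdot\rangle$. Then $\langle u_i,y\rangle\ge\langle u_i,y_{a,i}\rangle-\beta$, and $y$ is within $\beta$ of a convex combination $\sum_l\lambda_ly_{a,l}$. Therefore $\gamma(1-\lambda_i)\le2\beta$, and
$$\|y-y_{a,i}\|_\infty\le\beta+2\beta/\gamma\le\gamma/4.$$
By (3), different $i$ give different vertices $y$. We may thus relabel the vertices of $R_j$ so that $y=y_{j,i}$. For $j,j'\in[a,b]$ and $l\ne i$, we then have
$$\langle u_i,y_{j,i}-y_{j,l}\rangle\ge\gamma/2,\qquad|\langle u_i,y_{j,i}-y_{j',i}\rangle|\le\beta.\tag{5}$$
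The second inequality holds because $\langle u_i,y_{j,i}\rangle=h_{R_j}(u_i)$.

**Step 4: Relative step sizes.** For $g\in\mathbb R_+^k$, define
$$\phi_j(g)=\min_{x\in Q_j}\langle g,x+\epsilon\mathbf 1\rangle,\qquad\psi_j(g)=\min_{x\in R_j}\langle g,x+\epsilon\mathbf 1\rangle.$$
Let $\theta_j\in[0,1]$ be the least number such that $\phi_{j-1}\ge(1-\theta_j)\phi_j$ on $\mathbb R_+^k$.

Given a Euclidean unit vector $u\in\mathbb R^d$, take $g=h_{K_0}(u)\mathbf 1-\pi^{\mathsf T}u\in[0,D]^k$. Then $\phi_j(g)=h_{K_0}(u)-h_{K_j}(u)+\epsilon\|g\|_1$. Thus $h_{K_{j-1}}(u)-h_{K_j}(u)\le\theta_j\phi_j(g)$, and maximizing over $u$ gives
$$\delta_j\le\theta_j\big(d_H(K_0,K_n)+k\epsilon D\big).\tag{6}$$
Each marked index contributes at most one to $\sum_j\theta_j$. It therefore suffices to prove that $\Theta:=\sum_{j=a}^b\theta_j=O(k^2\log(2/\epsilon))$ in each phase.

Put $\xi_j=2\mu\theta_j$ and $E=\sum_{j=a}^b\xi_j=\beta\Theta$. The definition of $Q_j$ gives
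$$\phi_j\ge(1-\mu)\psi_j+\mu\phi_{j-1}\ge(1-\mu)\psi_j+\mu(1-\theta_j)\phi_j.$$
Together with $R_{j+1}\subseteq Q_j$, this yields
$$\psi_j\le(1+\xi_j)\phi_j,\qquad\phi_j\le\psi_{j+1}.\tag{7}$$

**Step 5: Coordinates are almost monotone.** Put $z_{j,i}=y_{j,i}+\epsilon\mathbf 1\in[\epsilon,2]^k$, and let $a\le j<b$. By (7), $\psi_{j+1}\ge(1-\xi_j)\psi_j$ on $\mathbb R_+^k$. Apply the separating hyperplane theorem to the closed convex set $(1-\xi_j)\,\mathrm{conv}\{z_{j,l}\}_l+\mathbb R_+^k$. For each $i$, it gives a convex combination $\bar z=\sum_l\lambda_lz_{j,l}$ with
$$z_{j+1,i}\ge(1-\xi_j)\bar z.\tag{8}$$
Both $z_{j+1,i}$ and $\bar z$ have coordinate sum $1+k\epsilon\le2$, so $\|z_{j+1,i}-\bar z\|_\infty\le2\xi_j$.

Write $\omega_{j,i}=1-\lambda_i$. The first inequality of (5) gives
$$\frac\gamma2\,\omega_{j,i}\le\langle u_i,z_{j,i}-\bar z\rangle\le\langle u_i,z_{j,i}-z_{j+1,i}\rangle+2\xi_j.$$
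Use the second inequality of (5), first for a single $j$ and then after telescoping. We obtain
$$\omega_{j,i}\le\frac{6\beta}\gamma\le\frac12,\qquad\sum_{j=a}^{b-1}\omega_{j,i}\le1+\frac{4E}\gamma.$$

By (8), $z_{j+1,i}\ge(1-\xi_j)(1-\omega_{j,i})z_{j,i}$. The logarithm of each coordinate of $z_{j,i}$ therefore decreases by at most $2\xi_j+2\omega_{j,i}$ in this step. Over the phase, its decreases total at most $2+10E/\gamma$. Its increases exceed its decreases by at most $\log(2/\epsilon)$. Consequently, the numbers
$$U_j=\sum_{i=1}^r\sum_{c=1}^k\left(\log\frac{z_{j+1,i}(c)}{z_{j,i}(c)}\right)^+\quad\text{satisfy}\quad\sum_{j=a}^{b-1}U_j\le k^2\left(\log\frac2\epsilon+2+\frac{10E}\gamma\right).$$

**Step 6: Absorbing the error.** By the definition of $U_j$, we have $\psi_{j+1}\le e^{U_j}\psi_j$. For $a<j<b$, (7) then gives
$$\phi_j\le\psi_{j+1}\le e^{U_j+U_{j-1}}\psi_{j-1}\le e^{U_j+U_{j-1}+\xi_{j-1}}\phi_{j-1}.$$
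Hence $\theta_j\le U_j+U_{j-1}+\xi_{j-1}$. Summing, and using $\theta_a,\theta_b\le1$ and $E=\beta\Theta$, we get
$$\Theta\le2+2k^2\left(\log\frac2\epsilon+2\right)+\frac{21k^2\beta}\gamma\,\Theta.$$
Since $\beta/\gamma=\gamma/12$ and $\gamma\le1/(64k^2)$, the last coefficient is below $1/2$. Thus $\Theta=O(k^2\log(2/\epsilon))$, and (6) completes the proof. $\square$

## 10 Preliminaries for Lemma 11 and Theorem 14

The mean width of $K\subset\mathbb R^p$ is $W(K)=2\,\mathbb E\,h_K(u)$, with $u$ uniform on the unit sphere. It is monotone under inclusion and $2$-Lipschitz for $d_H$. For a planar set, $W$ is a multiple of the mean width within its plane, with a positive factor depending only on $p$.

The next lemma is a form of the mean width argument of [12] and [2].

**Lemma 16.** *Let $R\subset\mathbb R^p$ be a polytope, $Y\subseteq R$ a non-empty compact convex set, and $u^*$ a unit vector. Let $N$ be the normal cone of $R$ at a vertex that maximizes $\langle u^*,\cdot\rangle$. Then, for a constant $c_p>0$,*
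$$W(R)-W(Y)\ge c_p\,\mathrm{vol}(N\cap\mathbb B)\,\big(h_R(u^*)-h_Y(u^*)\big).$$

**Proof.** For $u\in N$, we have $h_R(u^*+u)=h_R(u^*)+h_R(u)$ and $h_Y(u^*+u)\le h_Y(u^*)+h_R(u)$. So the non-negative function $F=h_R-h_Y$ is at least $F(u^*)$ on $u^*+(N\cap\mathbb B)\subseteq2\mathbb B$. By homogeneity, $\int_{2\mathbb B}F$ is a constant multiple of $W(R)-W(Y)$. $\square$

**Lemma 17.** *In a chain, suppose $(K_{j-1},K_j)$ is $(r,\mu)$-separated by $R$, with $j<n$. Put $\xi=2\mu\delta_j$ and $Y=R\cap(K_{j+1}+\xi\mathbb B)$. Then $K_j\subseteq R+\xi\mathbb B$, the set $Y$ is non-empty, and $d_H(R,Y)\ge\delta_{j+1}-2\xi$. Moreover, for every linear map $A$ of norm at most one,*
$$W(AK_{j-1})-W(AK_{j+1})\ge W(AR)-W(AY)-2\xi.$$

**Proof.** On unit vectors, $h_{K_j}\le(1-\mu)h_R+\mu(h_{K_j}+\delta_j)$, so $h_{K_j}\le h_R+\xi$. Every point of $K_{j+1}$ is thus within $\xi$ of a point of $R$, and that point belongs to $Y$. Hence $K_{j+1}\subseteq Y+\xi\mathbb B$. Together with $R\subseteq K_{j-1}$, this gives the last claim. The distance bound follows from $h_R\ge h_{K_j}-\xi$ and $h_Y\le h_{K_{j+1}}+\xi$. $\square$

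## 11 Proof of Lemma 11

The affine hull of $K_0$ has dimension less than $k$, so we may place the chain isometrically in $\mathbb R^k$. The constants $c,C>0$ below depend only on $k$.

Define the *thickness* $\tau(K)=\min_\ell\max_{x\in K}\mathrm{dist}(x,\ell)$, where $\ell$ ranges over lines. If $K\supseteq K'$ and $\tau(K)\le w$, then
$$d_H(K,K')\le\mathrm{diam}\,K-\mathrm{diam}\,K'+4w.\tag{9}$$
To see this, let $s,s'$ be the lengths of the projections of $K,K'$ onto an optimal line for $K$. Then $d_H(K,K')\le s-s'+2w$, while $s\le\mathrm{diam}\,K$ and $s'\ge\mathrm{diam}\,K'-2w$.

For $i\ge0$, put $w=2^{-i}D$. Let *epoch* $i$ be the interval $[a,b]$ of indices with $w/2<\tau(K_j)\le w$. Fix a non-empty epoch, and choose orthonormal coordinates $x=(x_1,x_\perp)$ with $\|x_\perp\|\le w$ on $K_a$.

Mean width barely detects the movement of a nearly flat vertex. We therefore compress the long direction at every scale. Define
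$$A_\lambda x=(\lambda x_1,x_\perp),\qquad\Phi(K)=\sum_{l=0}^iW(A_{2^{-l}}K).$$
Since $d_H(A_\lambda K_a,A_\lambda K_b)\le\lambda\,d_H(K_a,K_b)+2w$, inequality (9) gives
$$\Phi(K_a)-\Phi(K_b)\le4(\mathrm{diam}\,K_a-\mathrm{diam}\,K_b)+4(i+5)w.\tag{10}$$

**Lemma 18.** *Let $R\subseteq K_a$ be a triangle whose altitudes are all at least $w/4$, and let $Y\subseteq R$ be non-empty, compact and convex. For some $\lambda\in\{1,\frac12,\dots,2^{-i}\}$,*
$$W(A_\lambda R)-W(A_\lambda Y)\ge c\,d_H(R,Y).$$

**Proof.** Choose a unit vector $u$ with $h_R(u)-h_Y(u)=d_H(R,Y)$, and a vertex $v$ of $R$ maximizing $\langle u,\cdot\rangle$. Let the other vertices be $v+p$ and $v+q$, and put $s=\min(|p_1|,|q_1|)$. We find $\lambda$ such that
$$\|A_\lambda^{-1}u\|\le5,\quad\text{and the exterior angle of }A_\lambda R\text{ at }A_\lambda v\text{ is at least }1/20.\tag{11}$$
An exterior angle of a triangle is the sum of the other two interior angles. It is therefore at least the altitude from its vertex divided by the length of either edge at that vertex.

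*Case 1: $s\le w$.* Take $\lambda=1$. One edge at $v$ has length at most $\sqrt5w$, so the exterior angle is at least $1/(4\sqrt5)$.

*Case 2: $s>w$ and $p_1q_1>0$.* Take $\lambda=1$. Both edges at $v$ make an angle of at most $\arctan2$ with the same direction of the first axis. The exterior angle is at least $\pi-2\arctan2>0.9$.

*Case 3: $s>w$ and $p_1q_1<0$.* Take the power of two $\lambda\in(\frac w{2s},\frac ws]$. It lies in the allowed range because $s\le D$. From $\langle u,p\rangle\le0$ and $\langle u,q\rangle\le0$ we get $|u_1|\le2w/s$. Hence $\|A_\lambda^{-1}u\|\le5$.

One compressed edge at $v$ has length at most $\sqrt5w$. To bound the compressed altitude, let $v'$ be the point of the opposite edge with $v'_1=v_1$. The vector $v-v'$ has length at least $w/4$, is orthogonal to the first axis, and is fixed by $A_\lambda$. The vector $A_\lambda(p-q)$ has first coordinate of magnitude at least $w$ and transverse part of norm at most $2w$. The sine of the angle between these two vectors is thus at least $1/\sqrt5$. The compressed altitude is at least $w/(4\sqrt5)$, which proves (11).

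The support functions of $A_\lambda R$ and $A_\lambda Y$ differ by $d_H(R,Y)$ at $A_\lambda^{-1}u$. Projecting this vector onto the direction space of the triangle $A_\lambda R$ preserves both this difference and the maximizing vertex, and does not increase its norm. Normalize it and apply Lemma 16 in the plane of $A_\lambda R$, using (11). $\square$

Let the chain be $(3,\mu)$-separated. We claim that for $a<j<b$,
$$\delta_{j+1}\le C\big(\Phi(K_{j-1})-\Phi(K_{j+1})\big)+\big(\mathrm{diam}\,K_j-\mathrm{diam}\,K_{j+1}\big)+C\mu\delta_j.\tag{12}$$
Take $R,Y,\xi$ from Lemma 17. If $\xi>w/4$, then $4w<32\mu\delta_j$, and (12) follows from (9).

Otherwise, $\tau(R)\ge\tau(K_j)-\xi>w/4$, so $R$ is a triangle whose altitudes all exceed $w/4$. Every term of $\Phi$ is monotone, so Lemmas 17 and 18 give
$$\Phi(K_{j-1})-\Phi(K_{j+1})\ge c(\delta_{j+1}-2\xi)-2\xi.$$
This again implies (12).

Let $L_i$ be the total length of the steps that start in epoch $i$, and put $b'=\min(b+1,n)$. Bound the steps starting at $a$ and at $b$ by (9), and the others by (12). With (10), this gives
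$$L_i\le C\big(\mathrm{diam}\,K_a-\mathrm{diam}\,K_{b'}+(i+1)2^{-i}D\big)+C\mu L_i.$$
Choose $\mu_k$ with $C\mu_k\le1/2$, and sum over the epochs. The diameters telescope and $\sum_i(i+1)2^{-i}=4$, so $\sum_iL_i=O_k(D)$. Steps that start from a set of thickness zero contribute at most $D$, by (9). $\square$

## 12 Proof of Theorem 14

**Well-rounded chains.** First consider a chain of $k$-vertex polytopes in $\mathbb R^d$ with at most $T$ steps and $\kappa^{-1}\mathbb B\subseteq K_j\subseteq\kappa\mathbb B$. We show that
$$L=O_{k,\kappa}\big((\log T)^{k-d-1}\big).\tag{13}$$
By Lemma 10, it suffices to bound the length by a constant when the chain is $(d+1,\mu)$-separated, for a small $\mu=\mu(d,\kappa)>0$.

Take $R,Y,\xi$ from Lemma 17. For $\mu\le1/(8\kappa^2)$ we have $\xi\le1/(2\kappa)$, so $R$ is a simplex containing $(2\kappa)^{-1}\mathbb B$. Its altitudes are at least $1/\kappa$, and its edges have length at most $2\kappa$. The normal cone at each vertex therefore contains the ball of radius $1/(2\kappa^2)$ around the inward unit normal of the opposite facet. Lemmas 16 and 17 give
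$$\delta_{j+1}\le C\big(W(K_{j-1})-W(K_{j+1})\big)+C\mu\delta_j,\qquad C=C(d,\kappa).$$
Choose $\mu$ with $C\mu\le1/2$, sum over $j$, and use $\delta_1\le2\kappa$. This proves (13).

The same bound holds if the $K_j$ have at most $k$ facets. Their polars $K_j^\circ$, in reverse order, form a chain of $k$-vertex polytopes between the same two balls. The radial function of $K_j$ is $1/h_{K_j^\circ}$, so
$$d_H(K_{j-1},K_j)\le\kappa^2d_H(K_j^\circ,K_{j-1}^\circ).$$

**Upper bound.** Group the sets $S_t$ by the value of $\lfloor\log_2\mathrm{vol}(S_t)\rfloor$. There are $O(d\log(D/\rho))$ groups, and each step between groups has length at most $D$.

For a group $S_a\supseteq\dots\supseteq S_b$, John's theorem gives an affine change of coordinates after which $\mathbb B\subseteq S_b\subseteq d\mathbb B$. Its inverse is $D$-Lipschitz, since it maps $\mathbb B$ into a set of diameter at most $D$.

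In the new coordinates, $\mathrm{vol}(S_a)\le2\,\mathrm{vol}(d\mathbb B)$. For any $x\in S_a$, the set $S_a$ contains a cone of height $\|x\|$ over a $(d-1)$-dimensional unit ball. Hence $S_a\subseteq\kappa\mathbb B$ with $\kappa=\kappa(d)$. By (13) and $d<k$, the group has length $O_k(D(\log T)^{k-d-1})$ in the original coordinates. Sum over the groups and apply (1).

**Lower bound.** Take the polygons $P_j$ of Lemma 7 with at most $k-d+2$ vertices and diameter one, translated so that they all contain the origin. Put
$$K_j=\mathrm{conv}\big((P_j\times\{0\})\cup\{e_3,\dots,e_d\}\big)\subset\mathbb R^d,$$
where the $e_i$ are the standard basis vectors. Each added point forms a pyramid over the previous set, and so adds one vertex and one facet. Thus $K_j$ has at most $k$ of each.

All $K_j$ lie between two fixed full-dimensional simplices, so $D/\rho=O_d(1)$. Orthogonal projection onto the first two coordinates maps $K_j$ onto $P_j$, so the chain $(K_j)$ is at least as long as $(P_j)$. Choose $m$ as in the proof of Theorem 12, with $n=\lfloor T/(\lceil\sqrt T\rceil+1)\rfloor$ steps and $k-d+2$ vertices. After rescaling, Lemma 6 gives CCV $\Omega_k(GD(\log T)^{k-d-1})$. $\square$
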